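# The Least Price of Local Privacy: A Sharp Bound for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** How cheap can it ever be to learn from users who do not trust the learner? Banerjee, Hegde and Massoulié showed that clustering $N$ items under local differential privacy takes $\Omega(N^2/w)$ users, if each has rated $w=o(N^{1/3})$ items and the queries are non-adaptive. We show that a quadratic cost of this kind is common to all finite hypothesis classes, and we find its exact constant.

Take any class of $e^H$ hypotheses in which one user's record carries at most $J$ nats about the truth, with $H/J\to\infty$. If $e^\epsilon\ll H/J$, every $\epsilon$-locally private protocol that identifies the hypothesis needs
$$(2-o(1))\,\frac{H^2}{J\sinh^2(\epsilon/2)}$$
users, even if it may question each user many times. If $e^\epsilon\gg H/J$, it needs $(1-o(1))H/\min\{J,\ \epsilon-\ln(H/J)\}$ users. For $J\to\infty$, both bounds are attained by item-labelling problems, without interaction.

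The main tool compares what a transcript reveals about the hypothesis with what it reveals about users who took no part in the protocol. We also apply this comparison to (i) adaptive item clustering, (ii) the exact threshold for finding the support of a sparse distribution, and (iii) learning from $b$-bit sketches.

## 1. Introduction

Under local differential privacy (local-DP), each user randomizes her data before anyone else sees it. The learner compensates by consulting more users. Banerjee, Hegde and Massoulié [5] studied this cost for recommender systems and found that it depends strongly on how little each user knows.

They proved two kinds of lower bound. For an arbitrary finite class $\mathcal H$, the learner needs $\Omega(\ln|\mathcal H|/\epsilon)$ users. For clustering $N$ items, of which each user has rated $w$, a non-adaptive learner needs $\Omega(N^2/w^2)$ users. This improves to $\Omega(N^2/w)$ when $w=o(N^{1/3})$ and $\epsilon<\ln2$. For adaptive learners they obtained $\Omega(N\log N)$ when $w=1$, and asked whether $\Omega(N^2/w)$ still holds.

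Their general bound is thus linear in the amount to be learned, while their clustering bound is quadratic. This raises two questions.

1. Can some other hypothesis class, perhaps one designed together with an interactive protocol, escape the quadratic cost?
2. If not, what is the least possible cost, and which problem attains it?

We answer both.

### 1.1 Our Results

Logarithms are natural, and throughout we write
$$\sigma:=\sinh(\epsilon/2).$$
A hypothesis $Z$ is drawn from a finite class, and $U$ users receive independent records from a distribution determined by $Z$. One record has mutual information at most $J$ with $Z$. Protocols are *fully interactive*: users may speak in any order and any number of times, provided that the whole transcript $T$ is $\epsilon$-private for each of them.

Our main bound assumes nothing else about the class, the prior or the records.

**Informal Theorem 1 (Theorem 7).** *A protocol that learns $I>0$ nats about $Z$ has*
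$$U\ \ge\ \frac{2I^2}{J\sigma^2}\Big(1-8\,(e^\epsilon J/I)^{1/3}\Big).$$

Without privacy, the corresponding bound is $U\ge I/J$. Privacy multiplies it by about $2I/\sigma^2$. Together with a second bound for large $\epsilon$, this determines how far the general lower bound of [5] can be improved.

**Informal Theorem 2 (Theorem 11).** *Let $J\to\infty$ and $H/J\to\infty$. The least sample-complexity of any class of $e^H$ hypotheses with at most $J$ nats per record is asymptotic to*
$$\frac{2H^2}{J\sigma^2}\quad\text{if } e^\epsilon\ll \frac HJ,\qquad\qquad \frac{H}{\min\{J,\ \epsilon-\ln(H/J)\}}\quad\text{if } e^\epsilon\gg \frac HJ .$$

The extremal classes come from the toy problem in the introduction of [5], in which each user knows the cluster of one random item. We let the number of clusters grow and restrict the labellings to a code. That problem was offered as an example of unexpected difficulty. For its values of $H$ and $J$, it turns out to be as easy as any learning problem can be.

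For recommender systems we obtain the adaptive bound asked for in [5], throughout the information-scarce regime.

**Informal Theorem 3 (Theorem 12).** *If $e^\epsilon w=o(N)$, sorting almost all of $N$ items into $L$ clusters needs $(2-o(1))N^2\ln L/(w\sigma^2)$ users. This holds whenever each item is rated with probability at most $w/N$, and in that generality the constant is best possible.*

Similarly, $(2+o(1))s^2\ln(d/s)/\sigma^2$ users are necessary and sufficient to find almost all of $s$ equally frequent values in a domain of size $d\gg s$, when $e^\epsilon\ll s$ (Theorem 13). Finally, the $1$-bit lower bound of [5] also extends to every class.

**Informal Theorem 4 (Theorem 9).** *If each user sends at most $b$ bits, privately or not, then $U\ge I^2/(4J(2^b-1))$.*

**Techniques:** We introduce *spectators*, who hold records from the same population but never speak. The transcript can reveal at most $mJ$ nats about $m$ spectators, however it is produced. On the other hand, any message that is informative about $Z$ is also informative about the spectators, because their records can be used to predict it.

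To make the second statement sharp, we pass continuously between the two values of each message bit. Mutual information then becomes an exact integral of a quadratic form, and a single use of the Cauchy–Schwarz inequality handles the entire protocol. We never need to control the learner's posterior, which was the obstacle to adaptive bounds in [5].

### 1.2 Related Work

**Bounds for general classes:** Duchi, Jordan and Wainwright [12] gave private forms of Fano's method. Their dimension factors come from a variational quantity that must be evaluated for each class. Chen and Rakhlin [11] treat general classes through a decision-estimation coefficient, with a gap of order $\ln|\mathcal H|$ between the sample sizes in their upper and lower bounds. Braverman et al. [9] proved an interactive data processing inequality for two hypotheses with bounded likelihood ratio. We know of no published bound of order $H^2/J$ for arbitrary classes.

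**Interactive bounds for structured classes:** Quadratic dependence on dimension is known under interaction for many specific problems. The proofs use Assouad's method [1, 2, 13] or Fisher information [6, 7, 16], and so require a coordinate structure or a smooth parameter.

Closest to item clustering is the work on several samples per user [4, 15]. Acharya, Liu and Sun [4] found the order $N^2/w$, and a change of regime at $e^\epsilon=N/w$, for estimating a distribution on $N$ points from $w$ samples per user. The order of our clustering bound is therefore to be expected for noisy ratings. Its new features are the constant and the absence of regularity assumptions.

**Sharp constants:** Exact constants are known for non-interactive frequency and distribution estimation [19, 22]. Orders of magnitude are known for heavy hitters and sparse distributions [3, 8]. Our upper bounds use randomized response and the unary encoding and local hashing mechanisms of Wang et al. [21]. We claim no novelty for these mechanisms.

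**Sources of the method:** Ma and Ishwar [17] and Braverman et al. [10] studied protocols through convexity in one party's likelihood factor. Revealing a few extra observations is the idea of the pinning lemma [18]. Our Cauchy–Schwarz step is akin to the information-ratio argument [20] and to covariance estimates in stochastic localization [14]. Theorem 8 is in the spirit of Maurey's empirical method.

## 2. Preliminaries

### 2.1 Sources and Protocols

A *source* consists of a random variable $Z$ in a finite set $\mathcal H$ and distributions $(P_z)_{z\in\mathcal H}$ on a measurable space $\mathcal X$. Given $Z$, the records $X_1,\dots,X_U$ are i.i.d. with law $P_Z$. We write $Pf$ for the integral of $f$ under $P$.

A *rating source with parameter $w\ge1$* is the following special case.

- The hypothesis $Z=(Z_1,\dots,Z_N)$ has independent coordinates, the item labels.
- A record consists of a set $S\subseteq[N]$ and some ratings. The set is independent of $Z$, and $\mathbb P[i\in S]\le w/N$ for every $i$.
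- Given $S$, the law of the ratings depends on $Z$ only through $Z_S$.

This covers the blockmodel of [5] with independently drawn user and item classes, including the noiseless model used for the lower bounds there.

A *protocol* is a finite binary tree of any depth. Each internal node $t$ names a speaker. She publishes a bit computed from $t$, her record and her private coins, and the protocol moves to the child $t0$ or $t1$. Public coins are bits that ignore the speaker's record. The transcript $T$ is the leaf reached.

Since the users' coins are independent,
$$\mathbb P[\text{reach }t\mid x_1,\dots,x_U]=\prod_{u=1}^U q_{t,u}(x_u).\tag{1}$$
Here $q_{t,u}(x)$ is the probability that user $u$, holding $x$, gives all her answers along the path to $t$. At the root all factors equal $1$. If $u$ speaks at $t$, then $q_{t,u}=q_{t0,u}+q_{t1,u}$, and the other factors are the same at $t$, $t0$ and $t1$.

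We discard nodes that no input reaches. A node left with one child has the same factors as that child, and we merge the two.

### 2.2 Differential Privacy

**Definition 1.** A protocol is *$\epsilon$-local-DP* if changing one record changes the probability of any event about $T$ by a factor of at most $e^\epsilon$.

Call a function $q:\mathcal X\to(0,\infty)$ *admissible* if $q(x)\le e^\epsilon q(x')$ for all $x,x'$. Admissible functions form a convex cone. In an $\epsilon$-local-DP protocol every $q_{t,u}$ is admissible. To see this, fix the other records so that their factors in (1) are positive, and apply Definition 1 to the event of reaching $t$.

**Lemma 2.** *Let $q$ be admissible with $Pq=1$. Let $\bar q$ be its average over $n$ independent samples from $P$, and let $\beta=(e^\epsilon-1)/n$. Then*
$$\operatorname{Var}_P(q)\le\sigma^2,\qquad 1\le \mathbb E[\bar q^{\,-1}]\le1+\beta,\qquad \mathbb E[\bar q^{\,-2}]\le(1+\beta)^3 .$$

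*Proof.* Let $c=\inf q>0$, so that $c\le q\le ce^\epsilon$. From $P[(q-c)(ce^\epsilon-q)]\ge0$ we get
$$\operatorname{Var}_P(q)\le e^\epsilon(1-c)(c-e^{-\epsilon})\le \tfrac14e^\epsilon(1-e^{-\epsilon})^2=\sigma^2 .$$

Jensen's inequality gives $\mathbb E[\bar q^{\,-1}]\ge1$. For the upper bounds, let $\tilde q$ be the average after the first sample $X$ is replaced by an independent copy. Then $\bar q\le\tilde q+c\beta\le(1+\beta)\tilde q$. By symmetry among the samples,
$$\mathbb E[\bar q^{\,1-j}]=\mathbb E[q(X)\,\bar q^{\,-j}]\ge(1+\beta)^{-j}\,\mathbb E[q(X)\,\tilde q^{\,-j}]=(1+\beta)^{-j}\,\mathbb E[\bar q^{\,-j}].$$
Apply this with $j=1$ and then with $j=2$. ∎

### 2.3 Tools from Information Theory

We write $\mathcal I(\cdot\,;\cdot)$ for mutual information and put $I:=\mathcal I(Z;T)$. We use the following standard form of Fano's inequality.

**Lemma 3 (Fano).** *Suppose that every fixed guess for $Z$ meets some criterion of success with probability at most $p_0$. If a guess computed from $T$ meets it with probability $p$, then $I\ge p\ln(1/p_0)-\ln2$.*

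Let $W_m=(X'_1,\dots,X'_m)$ be the records of $m$ *spectators*. Given $Z$, they are i.i.d. with law $P_Z$ and independent of all other records and coins. Since $W_m\to Z\to T$ is a Markov chain,
$$I=\mathcal I(W_m;T)+\mathcal I(Z;T\mid W_m).\tag{2}$$
If $Q$ is any distribution on leaves computed from $W_m$, then
$$\mathcal I(Z;T\mid W_m)\le\mathbb E\ln\frac{\mathbb P[T\mid Z]}{Q(T)},\tag{3}$$
because the two sides differ by the expected relative entropy of $\mathbb P[\,\cdot\mid W_m]$ with respect to $Q$.

**Definition 4.** For $k>0$, the transcript is *$k$-diffuse* if $\mathcal I(W_m;T)\le (m/k)\,I$ for all $m$.

**Lemma 5.** *Consider any protocol with $I>0$.*

*(a) If $\mathcal I(Z;X_1)\le J$, the transcript is $(I/J)$-diffuse.*

*(b) For a rating source with parameter $w$, the transcript is $(N/w)$-diffuse.*

*Proof.* (a) We have $\mathcal I(W_m;T)\le\mathcal I(W_m;Z)\le mJ$, since the records are independent given $Z$.

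(b) This is Shearer's argument. Put $\iota_i=\mathcal I(Z_i;T,Z_1,\dots,Z_{i-1})$. By the chain rule and the independence of the labels, $\sum_i\iota_i=I$, and $\mathcal I(Z_B;T)\le\sum_{i\in B}\iota_i$ for every fixed $B\subseteq[N]$.

The spectators' item sets are independent of $(Z,T)$. Given these sets, $W_m$ depends on $Z$ only through the labels in their union. Each item lies in the union with probability at most $mw/N$. Hence $\mathcal I(W_m;T)\le(mw/N)\sum_i\iota_i$. ∎

## 3. Local-DP under Full Interaction: Lower Bounds

### 3.1 Mutual Information with Spectators

Our main tool says that a private protocol cannot learn about $Z$ without learning about the spectators.

**Lemma 6.** *For every source, every $\epsilon$-local-DP protocol and all integers $m,n\ge1$,*
$$I^2\ \le\ \mathcal I(W_{m+n};T)\,\Big(1+\frac{e^\epsilon-1}{n}\Big)^{3}\Big[I+\frac{\sigma^2}{m}\Big(\sqrt{U/2}+\sqrt I\Big)^2\Big].$$

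*Proof.* Write $W=W_{m+n}$, $\beta=(e^\epsilon-1)/n$ and $\phi(x)=x\ln x$. All expectations are over the joint law of $(Z,W)$.

**Step 1: Three potentials.** For admissible functions $\mathbf q=(q_1,\dots,q_U)$, let $A=\prod_uP_Zq_u$, which is a function of $Z$. Define
$$F_Z(\mathbf q)=\mathbb E\,\phi(A)-\phi(\mathbb EA),\qquad F_W(\mathbf q)=\mathbb E\,\phi\big(\mathbb E[A\mid W]\big)-\phi(\mathbb EA),$$
$$G(\mathbf q)=\mathbb E\Big[A\sum_{u}\frac{\operatorname{Var}_{P_Z}(q_u)}{(P_Zq_u)^2}\Big].$$
Each potential is homogeneous of degree one in each $q_u$, and vanishes at the root.

At a leaf $t$, equation (1) gives $A=\mathbb P[T=t\mid Z]$, and hence $\mathbb E[A\mid W]=\mathbb P[T=t\mid W]$. Summing over leaves, and using Lemma 2 for $G$, we get
$$\sum_tF_Z(\mathbf q_t)=I,\qquad\sum_tF_W(\mathbf q_t)=\mathcal I(W;T),\qquad\sum_tG(\mathbf q_t)\le U\sigma^2.\tag{4}$$

**Step 2: The potentials as integrals of quadratic forms.** Fix an internal node $t$ with speaker $u$. For $\theta\in[0,1]$, keep the other users' factors and replace hers by
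$$q=(1-\theta)\,q_{t0,u}+\theta\, q_{t1,u},\qquad\text{with derivative}\quad h=q_{t1,u}-q_{t0,u}.$$
This $q$ is admissible, and it equals $q_{t,u}/2$ at $\theta=1/2$.

Let $F$ be any of the three potentials, and let $\psi(\theta)$ be its value along this segment. All factors are bounded away from $0$ and $\infty$, so $\psi$ is smooth and may be differentiated under the expectation. Homogeneity and Taylor's formula give
$$F(\mathbf q_{t0})+F(\mathbf q_{t1})-F(\mathbf q_t)=\psi(0)+\psi(1)-2\psi(\tfrac12)=\int_0^1\psi''(\theta)\min\{\theta,1-\theta\}\,d\theta .$$
Let $\nu$ be the measure on pairs $(t,\theta)$ that sums over internal nodes with weight $\min\{\theta,1-\theta\}\,d\theta$. By telescoping, each sum in (4) is the $\nu$-integral of the corresponding second derivative.

To compute these derivatives, put
$$a=\frac{P_Zh}{P_Zq},\qquad\bar a=\frac{\mathbb E[Aa]}{\mathbb EA},\qquad\Delta=a-\bar a,\qquad v=\frac{P_Z[(h-aq)^2]}{(P_Zq)^2}.$$
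The quantities $a$, $\Delta$ and $v$ depend on $(t,\theta,Z)$, whereas $\bar a$ depends only on $(t,\theta)$. Now $A$ is affine in $\theta$ with derivative $Aa$, and $\phi''(x)=1/x$. Therefore
$$F_Z''=\mathbb E[Aa^2]-\bar a^2\,\mathbb EA=\mathbb E[A\Delta^2],$$
$$F_W''=\mathbb E\,\frac{\mathbb E[Aa\mid W]^2}{\mathbb E[A\mid W]}-\bar a^2\,\mathbb EA=\mathbb E\,\frac{\mathbb E[A\Delta\mid W]^2}{\mathbb E[A\mid W]} .$$

In $G$, the terms of the other users are affine in $\theta$. The speaker's term is $P_Z[q^2]/P_Zq-P_Zq$ multiplied by $A/P_Zq$, and this multiplier does not depend on $\theta$. Direct differentiation gives
$$\Big(\frac{P_Z[q^2]}{P_Zq}\Big)''=\frac{2P_Z[h^2]-4aP_Z[qh]+2a^2P_Z[q^2]}{P_Zq}=2v\,P_Zq .$$
Hence $G''=2\,\mathbb E[Av]$, and (4) becomes
$$\int\mathbb E[A\Delta^2]\,d\nu=I,\qquad\int\mathbb E\,\frac{\mathbb E[A\Delta\mid W]^2}{\mathbb E[A\mid W]}\,d\nu=\mathcal I(W;T),\qquad\int\mathbb E[Av]\,d\nu\le\frac{U\sigma^2}2.\tag{5}$$

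**Step 3: The spectators estimate $\Delta$.** For each $(t,\theta)$ define
$$g=\frac{\frac1m\sum_{i=1}^m(h-\bar aq)(X_i')}{\frac1n\sum_{i=m+1}^{m+n}q(X_i')} .$$
This is a function of $W$ that does not involve $Z$. Divide its numerator and denominator by $P_Zq$, and call the results $g_1$ and $g_2$. They are independent given $Z$.

Given $Z$, the variable $g_1$ is the average of $m$ independent copies of
$$\frac{(h-aq)(X')}{P_Zq}+\Delta\,\frac{q(X')}{P_Zq}.$$
The first term has mean $0$ and variance $v$. The second has mean $\Delta$ and, by Lemma 2, variance at most $\sigma^2\Delta^2$. Lemma 2 also gives $\mathbb E[g_2^{-1}\mid Z]\ge1$ and $\mathbb E[g_2^{-2}\mid Z]\le(1+\beta)^3$. Consequently
$$\Delta\,\mathbb E[g\mid Z]\ge\Delta^2,\qquad\mathbb E[g^2\mid Z]\le(1+\beta)^3\Big[\Delta^2+\frac{(\sqrt v+\sigma|\Delta|)^2}{m}\Big].\tag{6}$$

**Step 4: Cauchy–Schwarz.** By (5) and the first inequality in (6),
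$$I\le\int\mathbb E[A\Delta g]\,d\nu=\int\mathbb E\big[\mathbb E[A\Delta\mid W]\,g\big]\,d\nu\le\sqrt{\mathcal I(W;T)}\,\Big(\int\mathbb E[Ag^2]\,d\nu\Big)^{1/2}.$$
The last step uses $\mathbb E\big[\mathbb E[A\mid W]\,g^2\big]=\mathbb E[Ag^2]$. Finally, the second inequality in (6), Minkowski's inequality and (5) give
$$\int\mathbb E[Ag^2]\,d\nu\le(1+\beta)^3\Big[I+\frac1m\Big(\sigma\sqrt{U/2}+\sigma\sqrt I\Big)^2\Big].$$
Combining the last two displays proves the lemma. ∎

### 3.2 Sample-Complexity in the High-Privacy Regime

**Theorem 7.** *If an $\epsilon$-local-DP protocol has a $k$-diffuse transcript, then*
$$U\ \ge\ \frac{2kI}{\sigma^2}\Big(1-8\,(e^\epsilon/k)^{1/3}\Big).$$
*In particular, for every source with $\mathcal I(Z;X_1)\le J$ and every $\epsilon$-local-DP protocol with $I>0$,*
$$U\ \ge\ \frac{2I^2}{J\sigma^2}\Big(1-8\,(e^\epsilon J/I)^{1/3}\Big).$$

*Proof.* Let $\tau=(e^\epsilon/k)^{1/3}$. We may assume $\tau<1/8$ and $I>0$. Choose $n=\lceil e^\epsilon/\tau\rceil$ and $m=\lceil e^\epsilon/\tau^2\rceil$. Then
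$$\frac{e^\epsilon-1}n\le\tau,\qquad\frac nm\le2\tau,\qquad m\le2\tau k,\qquad\sigma\le\frac{e^{\epsilon/2}}2\le\frac{\tau\sqrt k}2 .$$
Put $x=\sigma\sqrt{U/(2I)}$. Substituting $\mathcal I(W_{m+n};T)\le(m+n)I/k$ in Lemma 6 gives
$$k\le(1+2\tau)(1+\tau)^3\big[m+(x+\sigma)^2\big].$$
Since $(1+2\tau)^{-1}(1+\tau)^{-3}\ge1-5\tau$, we obtain $x+\sigma\ge y$, where $y:=\sqrt{(1-7\tau)k}$. As $\sigma<y\le\sqrt k$,
$$x^2\ge(y-\sigma)^2\ge y^2-2\sigma\sqrt k\ge(1-8\tau)k .$$
This is the first claim. The second follows from Lemma 5(a). ∎

### 3.3 Sample-Complexity in the Low-Privacy Regime

When $e^\epsilon$ is much larger than $I/J$, a simpler use of the spectators is sharp.

**Theorem 8.** *For every source with $\mathcal I(Z;X_1)\le J$, every $\epsilon$-local-DP protocol and every integer $m\ge1$,*
$$I\le mJ+U\ln\Big(1+\frac{e^\epsilon-1}m\Big).$$

*Proof.* Let $\widehat P$ be the empirical distribution of $W_m$. Then $Q(t)=\prod_u\widehat Pq_{t,u}$ is the law of the transcript on records drawn i.i.d. from $\widehat P$. By (3),
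$$\mathcal I(Z;T\mid W_m)\le\sum_u\mathbb E\ln\frac{P_Zq_{T,u}}{\widehat Pq_{T,u}} .$$
Given $(Z,T)$, the spectators are still i.i.d. with law $P_Z$. Jensen's inequality and Lemma 2 therefore bound each term by $\ln(1+(e^\epsilon-1)/m)$. Now use (2) and $\mathcal I(W_m;T)\le mJ$. ∎

### 3.4 Sample-Complexity with $b$-bit Sketches

In this subsection we drop privacy. Instead, each user sends at most $b$ bits in any execution, not counting public coins.

**Theorem 9.** *If such a protocol has a $k$-diffuse transcript, then $U\ge kI/(4(2^b-1))$. In particular, $U\ge I^2/(4J(2^b-1))$ whenever $\mathcal I(Z;X_1)\le J$.*

*Proof.* We show that, for every $m\ge0$,
$$\mathcal I(Z;T\mid W_m)\le\frac{U(2^b-1)}{m+1}.\tag{7}$$
With $m=\lfloor k/2\rfloor$, equation (2) then gives $I\le I/2+2U(2^b-1)/k$, as required.

Revealing all coins can only increase the left side of (7), so we may assume that the protocol is deterministic. Each $q_{t,u}$ is then the indicator of a set $B_{t,u}$.

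At a node $t$ with speaker $u$, let $n$ and $n_y$ count the spectators in $B_{t,u}$ and $B_{ty,u}$. Let $Q$ take branch $y$ with probability $(n_y+1)/(n+2)$, which is Laplace's rule. By the chain rule, the right side of (3) is a sum over nodes. Each node contributes the relative entropy of its true branching probabilities to these estimates, weighted by the probability of reaching it.

Fix $Z$ and a node reached with positive probability. Let $\pi_0,\pi_1$ be its true branching probabilities. We have $n\sim\operatorname{Bin}(m,P_Z(B_{t,u}))$, and $n_y\sim\operatorname{Bin}(n,\pi_y)$ given $n$. Bound relative entropy by the $\chi^2$-divergence, and use $\mathbb E[1/(1+\operatorname{Bin}(n,\pi))]\le1/((n+1)\pi)$ twice. The expected relative entropy at $t$ is then at most
$$\mathbb E\Big[\sum_y\pi_y^2\,\frac{n+2}{n_y+1}-1\Big]\le\mathbb E\,\frac1{n+1}\le\frac1{(m+1)P_Z(B_{t,u})}.$$
So $t$ contributes at most $\rho_t/(m+1)$, where $\rho_t=\prod_{u'\ne u}P_Z(B_{t,u'})$.

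Consider the nodes at which $u$ speaks after exactly $j$ earlier bits of her own. No path contains two of them. If $u$ answered with fair coins, such a node would be reached with probability $2^{-j}\rho_t$. Their values of $\rho_t$ therefore sum to at most $2^j$. Summing over $j<b$ and over users proves (7). ∎

## 4. The Easiest Hypothesis Classes: Matching Algorithms

### 4.1 Marking and Counting

The following standard non-interactive procedure recovers the support of a sparse distribution.

> **Setting:** Records are uniform on an unknown set $S$ of $s$ points, in a domain of size $d$. The parameters are $0<p<p_1\le1$ and $\delta>0$.
>
> **Stage 1 (Marking):** Each user publishes a random set of marked points. Her own record is marked with probability $p_1$, and each other point with probability $p$.
>
> **Stage 2 (Counting):** Put $\eta=(p_1-p)/s$ and $c=(1+\delta)^{-1/4}$. Return the set $\widehat S$ of points with at least $U(p+c\eta)$ marks.

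*Figure 1: The Mark-and-Count procedure.*

Put $\chi=(p_1-p)^2/(p(1-p))$. We use two ways of marking from [21].

- **Unary encoding.** Points are marked independently, with $p_1=1/2$ and $p=1/(e^\epsilon+1)$. The probability of an output depends on the record only through a factor equal to $1/(2p)$ or $1/(2(1-p))$. The ratio of these is $e^\epsilon$, so the protocol is $\epsilon$-local-DP. Here $\chi=\sigma^2$.
- **Hashing.** Each user sends the $b$-bit hash of her record under her own public, uniformly random function. This marks all points with that hash value. Here $p_1=1$, $p=2^{-b}$ and $\chi=2^b-1$.

**Lemma 10.** *Fix $\delta>0$. Suppose that $p\le1/2$, $sp\to\infty$ and $d/s\to\infty$. If*
$$U\ge2(1+\delta)\,\frac{s^2\ln(d/s)}{\chi},$$
*then $\mathbb E|\widehat S\,\triangle\,S|=o(s)$, uniformly in $S$.*

*Proof.* The hypotheses give $\eta=o(p(1-p))$ and $U\eta^2/(p(1-p))\ge2(1+\delta)\ln(d/s)$.

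A point outside $S$ receives $\operatorname{Bin}(U,p)$ marks. By Bernstein's inequality, it is returned with probability at most
$$\exp\Big(-\frac{Uc^2\eta^2}{2p(1-p)+2\eta/3}\Big)\le(d/s)^{-\sqrt{1+\delta}+o(1)}=o(s/d).$$
A point of $S$ receives $\operatorname{Bin}(U,p+\eta)$ marks. By Chebyshev's inequality, it is missed with probability at most
$$\frac{p(1-p)+\eta}{U(1-c)^2\eta^2}=O\Big(\frac1{\ln(d/s)}\Big)=o(1).$$
Summing over the points proves the lemma. ∎

### 4.2 The Minimum over All Classes

Let $\mathcal H$ index a family of labellings in $[L]^N$. In the corresponding *one-item source*, a record is $(i,Z_i)$ for a uniformly random item $i$. The index is independent of $Z$, so $\mathcal I(Z;X_1)\le\ln L$.

These records are uniform on $s=N$ out of $d=NL$ points. Label each item by a pair in $\widehat S$ that contains it, or arbitrarily if there is none. This makes at most $|\widehat S\,\triangle\,S|$ mistakes.

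**Theorem 11.** *Consider a sequence of parameters $(H,J,\epsilon)$ with $J\to\infty$ and $K:=H/J\to\infty$. Define*
$$U_0=\begin{cases}\dfrac{2H^2}{J\sigma^2}&\text{if }e^\epsilon/K\to0,\\[3mm]\dfrac H{\min\{J,\ \epsilon-\ln K\}}&\text{if }e^\epsilon/K\to\infty.\end{cases}$$
*Consider sources with $Z$ uniform on $\mathcal H$, $\ln|\mathcal H|\ge H$ and $\mathcal I(Z;X_1)\le J$.*

*(a) For all such sources, every $\epsilon$-local-DP protocol that identifies $Z$ with probability $1-o(1)$ has $U\ge(1-o(1))U_0$.*

*(b) For suitable one-item sources, a non-interactive $\epsilon$-local-DP protocol does so with $U\le(1+o(1))U_0$.*

*Proof.* **Lower bounds.** Lemma 3 gives $I\ge(1-o(1))H$. In the first regime, apply Theorem 7.

In the second regime, fix $\delta\in(0,1)$ and apply Theorem 8 with $m=\lfloor\delta K\rfloor$. This gives
$$(1-\delta-o(1))H\le U\big(\epsilon-\ln K+O_\delta(1)\big),$$
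where $\epsilon-\ln K\to\infty$. We also have $I\le\mathcal I(Z;X_1,\dots,X_U)\le UJ$. Since $\delta$ is arbitrary, (a) follows.

For (b), it suffices to use $(1+O(\delta)+o(1))U_0$ users for each fixed $\delta\in(0,1/4)$, and then let $\delta\to0$ slowly enough.

**Upper bound, high privacy.** Let $L=\lfloor e^J\rfloor$ and $N=\lceil H/((1-2\delta)\ln L)\rceil$. Let $\mathcal H\subseteq[L]^N$ be a maximal set with pairwise Hamming distances greater than $\delta N$. A ball of radius $\delta N$ has at most $2^NL^{\delta N}$ points, so eventually
$$\ln|\mathcal H|\ge(1-\delta)N\ln L-N\ln2\ge H .$$

Since $e^\epsilon=o(N)$, Lemma 10 applies to unary encoding with
$$U=\Big\lceil\frac{2(1+\delta)N^2\ln L}{\sigma^2}\Big\rceil=(1+O(\delta)+o(1))\,U_0 .$$
By Markov's inequality, with probability $1-o(1)$ fewer than $\delta N/2$ items are mislabelled. In that case the nearest member of $\mathcal H$ is $Z$.

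**Upper bound, low privacy.** Let $R=\min\{J,\epsilon-\ln K\}$, which tends to infinity, and set
$$M=\lfloor e^{(1-\delta)R}\rfloor,\qquad r=\Big\lfloor\frac J{\ln M}\Big\rfloor\ge1,\qquad N=\lceil KR\rceil,\qquad U=\Big\lceil\frac{(1+\delta)H}{\ln M}\Big\rceil .$$
Then $U=(1+O(\delta)+o(1))U_0$. A label is a string of $r$ symbols from $[M]$, so $\ln L=r\ln M\le J$. Let $\mathcal H$ index $\lceil e^H\rceil$ independent, uniformly random labellings.

A user with item $i$ publishes a uniformly random $j\in[r]$. She then reports the pair consisting of $i$ and the $j$th symbol of its label, by randomized response over the $NM$ possible pairs. The true pair has weight $e^\epsilon$ and each other pair has weight $1$, so the protocol is $\epsilon$-local-DP.

Her report is false with probability at most $NMe^{-\epsilon}\le2Re^{-\delta R}=o(1)$. Her position $(i,j)$ is shared with another user with probability at most $U/(Nr)=O(1/R)$. So, with probability $1-o(1)$, the true labelling agrees with at least
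$$\ell:=\lceil(1+\delta/2)H/\ln M\rceil$$
reports at distinct positions. The learner outputs any hypothesis with this property.

The labelling of a wrong hypothesis is independent of the reports. It therefore has the property with probability at most $2^UM^{-\ell}$. There are at most $e^H$ wrong hypotheses and $U=o(H)$, so the union bound is $\exp(-\delta H/2+o(H))$. Hence some fixed family of labellings has error probability $o(1)$. ∎

If $2^b=o(H/J)$, we may replace unary encoding by hashing in the first construction. It then uses $(2+o(1))H^2/(J(2^b-1))$ users, so Theorem 9 is tight within a factor of $8+o(1)$.

## 5. Item Clustering and Support Recovery under Adaptive Queries

We now return to the question of adaptivity posed in [5].

**Theorem 12.** *Consider a rating source with parameter $w$, whose labels are uniform on $[L]$ with $L\ge2$. Suppose that $e^\epsilon w=o(N)$. Every $\epsilon$-local-DP protocol satisfies*
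$$\mathcal I(Z;T)\le(1+o(1))\,\frac{\sigma^2w}{2N}\,U .$$
*If it mislabels $o(N)$ items in expectation, then*
$$U\ge(2-o(1))\,\frac{N^2\ln L}{w\sigma^2}.$$
*If $w$ divides $N$ and $L^w\to\infty$, there is such a source for which $(2+o(1))N^2\ln L/(w\sigma^2)$ users suffice, without interaction.*

*Proof.* The first bound is Theorem 7 with $k=N/w$, by Lemma 5(b).

For the second, fix $\delta\in(0,1/2)$ and call a guess successful if it makes at most $\delta N$ mistakes. The protocol succeeds with probability $1-o(1)$. A fixed guess succeeds with probability at most $e^{Nh_2(\delta)}L^{-(1-\delta)N}$, where $h_2$ is the binary entropy in nats. Applying Lemma 3 and letting $\delta\to0$ gives $I\ge(1-o(1))N\ln L$.

For the last claim, divide the items into $N/w$ blocks of size $w$, and show each user the labels in one random block. This is a one-item source with $N/w$ items and $L^w$ labels. By Lemma 10, $(2+o(1))(N/w)^2\,w\ln L/\sigma^2$ users recover all but $o(N/w)$ blocks in expectation. ∎

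For fixed $\epsilon$, the bound $\Omega(N^2/w)$ therefore holds for every $w=o(N)$ and under any form of interaction. When $\epsilon$ and the separation parameter are constant, interaction can save at most a factor of order $\log N$ over the guarantee that [5] gives for its MaxSense algorithm.

Our last application has a prior that is not a product.

**Theorem 13.** *Let $Z$ be a uniformly random $s$-subset of $[d]$, and let $P_Z$ be uniform on $Z$. Suppose that $d/s\to\infty$ and $e^\epsilon=o(s)$. To output a set $\widehat S$ with $\mathbb E|\widehat S\,\triangle\,Z|=o(s)$ under $\epsilon$-local-DP,*
$$(2+o(1))\,\frac{s^2\ln(d/s)}{\sigma^2}$$
*users are sufficient without interaction, and necessary even with full interaction.*

*Proof.* Sufficiency is Lemma 10, with $\delta\to0$ slowly.

For necessity, pad or trim $\widehat S$ to size $s$, which at most doubles its error. For fixed $\delta>0$, it then contains at least $(1-\delta)s$ points of $Z$ with probability $1-o(1)$. A fixed $s$-set does so with probability at most $2^s(s/d)^{(1-\delta)s}$. Lemma 3 gives $I\ge(1-o(1))\,s\ln(d/s)$. Now apply Theorem 7 with $J=\mathcal I(Z;X_1)=\ln(d/s)$. ∎

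## 6. Conclusion

The quadratic cost found in [5] depends only on how much must be learned and how little each user knows. No choice of hypothesis class and no amount of interaction avoids it. We have determined its least value to first order, and item labelling attains that value.

Several constants remain undetermined. Theorem 7 holds for bounded $J$, but our matching construction needs $J\to\infty$. Theorem 11 leaves out the window $e^\epsilon=\Theta(H/J)$, and our bounds for $b$-bit sketches differ by a factor of $8$. Finally, the constant in Theorem 12 is attained when users rate whole blocks of items. It may be larger when they rate uniformly random sets.
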